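\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{times}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}

\title{Minimax estimation without unbiasedness\\ for finite populations with bounded outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating a finite-population total when the $i$th outcome lies in a known interval of radius $r_i$. \citet{AL2026} showed that, with expected sample size at most $n$, the minimax squared error of a design-unbiased strategy is $V_n=c^{-2}\sum_i\pi_i^*(1-\pi_i^*)$, where $\pi_i^*=\min(1,cr_i)$ and $\sum_i\pi_i^*=n$. We remove the unbiasedness restriction and allow the design to react to the outcomes already observed. For every population size, every choice of intervals and every $n$, the minimax risk over all such strategies is
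\[
 V_n-\frac{2}{c^2}\Big(\sum_i\pi_i^*(1-\pi_i^*)^3\Big)^{1/2}+\frac{\vartheta}{c^2},
 \qquad -1\le\vartheta\le6.
\]
The upper bound is achieved by independent sampling and an explicit estimator that combines calibration with shrinkage. With a larger absolute constant in place of $6$, the formula also holds for designs of fixed size. We prove corresponding results for prescribed inclusion probabilities and for simple random sampling with unequal bounds. Among unbiased strategies, $V_n$ remains the exact minimax value when sequential designs are allowed.
\end{abstract}

\section{Introduction}

Let $y=(y_1,\dots,y_N)$ be a finite population whose values satisfy known bounds $y_i\in[a_i,b_i]$. A statistician observes the values in a random subset $S$ of the units and estimates the total $T(y)=\sum_{i=1}^Ny_i$. We ask how small the worst-case mean squared error can be, and which designs and estimators make it that small.

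When all the intervals coincide and the sample size is fixed, the problem was solved by \citet{HL1982}. Their estimator shrinks the mean of a simple random sample toward the common midpoint, and is therefore biased. The solution depends on the symmetry among the units. For various parameter spaces without this symmetry, approximately or asymptotically minimax strategies were found by \citet{ChengLi1983} and \citet{Stenger1989}, and linear strategies were studied by \citet{Gabler1990}. For a given design and bounded outcomes, \citet{CVV2020} used semidefinite programming to approximate the best linear estimator within a constant factor.

The closest work to ours is that of \citet{AL2026}, who treat arbitrary intervals and arbitrary design-unbiased estimators. They prove that the worst-case risk under inclusion probabilities $\pi_i$ is at least $\sum_ir_i^2(1-\pi_i)/\pi_i$, where $r_i=(b_i-a_i)/2$. They show that equality can be achieved exactly for pairwise independent designs, and they minimize the bound subject to an expected sample size. Unbiasedness is essential to their theorems: the Hodges--Lehmann estimator already violates the bound.

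Unrestricted minimax problems for randomized experiments with a common outcome interval were recently solved by \citet{Hull2026} and \citet{SDT2026}. The latter paper also derives a second-order expansion of the risk, following the approach of \citet{Levit1980,Levit1986}. Both reduce the problem to a model with two parameters, which is possible because the units are interchangeable. We know of no earlier determination of the second-order term in the sampling problem with unequal intervals.

We find this term, with an error bound that is valid for every finite population. Theorem~\ref{thm:lower} extends the lower bound of \citet{AL2026} to all estimators and to sequential designs. Theorem~\ref{thm:sharp} shows that the new bound is attained, up to the stated error, under Poisson sampling and under its fixed-size version, rejective sampling. Theorem~\ref{thm:design} treats the joint choice of design and estimator. It determines the unrestricted minimax risk to within an absolute constant times the marginal value of one observation. No regularity conditions are placed on the intervals or on the sampling fraction.

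\section{Setup and notation}

Suppose that $a_i<b_i$ for each $i$, and put
\[
 \Theta=\prod_{i=1}^N[a_i,b_i],\qquad m_i=\frac{a_i+b_i}2,\qquad r_i=\frac{b_i-a_i}2,\qquad M=\sum_{i=1}^Nm_i.
\]
A \emph{design} $p$ is a law for the sample $S\subseteq\{1,\dots,N\}$ that does not depend on $y$. An \emph{estimator} $\delta$ is any measurable function of $S$ and $(y_i)_{i\in S}$. We write $I_i=\one(i\in S)$.

A \emph{sequential strategy} is more general. It first draws a random seed whose law does not depend on $y$. At each step it either selects a new unit and observes its value, or stops and reports a real number $\delta$. Each decision is a measurable function of the seed and of the labels and values seen so far, and $S$ is the set of selected units. We continue to denote a strategy by $(p,\delta)$. Its risk is
\[
 R(\delta,p;y)=\E_y\big[(\delta-T(y))^2\big],
\]
and it is \emph{unbiased} if $\E_y[\delta]=T(y)$ on $\Theta$.

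Throughout, $\pi$ is a vector in $(0,1]^N$ with at least one coordinate less than one. Set
\[
 q_i=1-\pi_i,\qquad v_i=\pi_iq_i,\qquad \ell_i=\frac{r_i}{\pi_i},\qquad h_i=q_i\ell_i^2,\qquad \xi_i=I_i-\pi_i.
\]
Our bounds involve the three quantities
\begin{gather*}
 D_\pi=\sum_{i=1}^Nv_i\ell_i^2=\sum_{i=1}^Nr_i^2\,\frac{1-\pi_i}{\pi_i},\qquad
 K_\pi=\sum_{i=1}^Nv_ih_i^2=\sum_{i=1}^Nr_i^4\Big(\frac{1-\pi_i}{\pi_i}\Big)^3,\\
 \Lambda_\pi=\max_{i:\,\pi_i<1}\frac{r_i^2}{\pi_i^2}.
\end{gather*}

\emph{Poisson sampling} with parameter $\pi$ includes the units independently with probabilities $\pi_i$. If $\sum_i\pi_i$ is an integer, \emph{rejective sampling} with parameter $\pi$ is Poisson sampling conditioned on $|S|=\sum_i\pi_i$ \citep{Hajek1964}. Its inclusion probabilities need not equal the $\pi_i$. When all $\pi_i$ are equal, it is simple random sampling.

The estimator of \citet{AL2026} is the midpoint-differenced Horvitz--Thompson estimator
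\[
 \widehat T=M+\sum_{i\in S}\frac{y_i-m_i}{\pi_i},
\]
whose maximum risk under Poisson sampling is $D_\pi$. Given a design $p$ and a number $t>0$, we define
\begin{equation}\label{e:estimator}
 \widetilde T_t=M+\sum_{i\in S}\frac{W_i\,(y_i-m_i)}{\E_p[W_i]+\sqrt t\,v_ih_i},
 \qquad
 W_i=I_i\Big(1-t\,q_ih_i\sum_{j\ne i}h_j\xi_j\Big).
\end{equation}
The denominators will be positive whenever we use this formula. Under Poisson sampling, $\E_p[W_i]=\pi_i$. The factor $W_i$ is a leave-one-out form of calibration on the known variable $h_i$, in the spirit of \citet{DS1992}. The term $\sqrt t\,v_ih_i$ shrinks the contribution of unit $i$ toward its midpoint.

\section{Main results}

We state three theorems and two supplementary propositions, all of which are proved in Section~\ref{s:proofs}. The first theorem is a lower bound for arbitrary strategies.

\begin{theorem}\label{thm:lower}
Let $(p,\delta)$ be a sequential strategy with $\bbP_y(i\in S)\le\pi_i$ for all $i$ and all $y\in\Theta$. Then
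\[
 \sup_{y\in\Theta}R(\delta,p;y)\ge D_\pi-2\sqrt{K_\pi}-\Lambda_\pi.
\]
If the strategy is unbiased, then $\sup_{y\in\Theta}R(\delta,p;y)\ge D_\pi$.
\end{theorem}

The hypothesis holds for any design with inclusion probabilities $\pi_i$ and any estimator. In that case the last assertion is Theorem~1 of \citet{AL2026}. The next theorem shows that the correction $2\sqrt{K_\pi}$ is the right one, including its constant.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ for which the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $p$ is Poisson sampling with parameter $\pi$, and $t=(K_\pi+\Lambda_\pi^2)^{-1}$, then
\[
 \sup_{y\in\Theta}R(\widetilde T_t,p;y)\le D_\pi-2\sqrt{K_\pi}+6\Lambda_\pi.
\]
\item If $\sum_i\pi_i$ is an integer and $p$ is rejective sampling with parameter $\pi$, then
\[
 \Big|\inf_\delta\sup_{y\in\Theta}R(\delta,p;y)-\big(D_\pi-2\sqrt{K_\pi}\big)\Big|\le C\Lambda_\pi,
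\]
where the infimum is over all estimators.
\end{enumerate}
\end{theorem}

For example, part (ii) shows that the minimax risk under simple random sampling with sampling fraction $f=n/N$ is
\begin{equation}\label{e:srs}
 \frac{1-f}{f}\sum_{i=1}^Nr_i^2-2\Big(\frac{1-f}{f}\Big)^{3/2}\Big(\sum_{i=1}^Nr_i^4\Big)^{1/2}+O\Big(\frac{\max_ir_i^2}{f^2}\Big).
\end{equation}
When every radius equals $r$, the exact value found by \citet{HL1982} is
\[
 N^2r^2\Big(1+\sqrt{n(N-1)/(N-n)}\Big)^{-2}.
\]
Expanding this expression as $N\to\infty$ with $f$ fixed gives a remainder of $\{(1-f)(3-2f)+o(1)\}\Lambda_\pi$ in \eqref{e:srs}. The order of the error in part (ii) therefore cannot be improved.

We next let the statistician choose the design. Fix $0<n<N$, let $c>0$ be the solution of $\sum_i\min(1,cr_i)=n$, and set
\[
 \pi_i^*=\min(1,cr_i),\qquad
 V_n=\frac1{c^2}\sum_{i=1}^N\pi_i^*(1-\pi_i^*),\qquad
 \kappa_n=\sum_{i=1}^N\pi_i^*(1-\pi_i^*)^3.
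\]
Here $V_n=D_{\pi^*}$ is the unbiased minimax value in Theorem~3 of \citet{AL2026}. We consider $\inf_{p,\delta}\sup_{y\in\Theta}R(\delta,p;y)$ over three classes of strategies, with no restriction on the estimator. Write $R_n^{\mathrm{seq}}$ for its value over sequential strategies with $\sup_y\E_y|S|\le n$, and $R_n$ for its value over designs with $\E_p|S|\le n$. For integer $n$, write $R_n^{\mathrm{fix}}$ for its value over designs with $|S|=n$ almost surely.

\begin{theorem}\label{thm:design}
For all radii $r_i>0$ and all $0<n<N$,
\[
 V_n-\frac{2\sqrt{\kappa_n}}{c^2}-\frac1{c^2}
 \;\le\; R_n^{\mathrm{seq}}\;\le\; R_n\;\le\;
 V_n-\frac{2\sqrt{\kappa_n}}{c^2}+\frac6{c^2}.
\]
The upper bound is achieved by Poisson sampling with parameter $\pi^*$ and the estimator $\widetilde T_t$ with $t=c^4/(\kappa_n+1)$. If $n$ is an integer, then also
\[
 R_n\le R_n^{\mathrm{fix}}\le V_n-\frac{2\sqrt{\kappa_n}}{c^2}+\frac C{c^2},
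\]
where $C$ is the constant of Theorem~\ref{thm:sharp}. Among unbiased sequential strategies with $\sup_y\E_y|S|\le n$, the minimax risk is exactly $V_n$.
\end{theorem}

The first supplementary proposition explains why the weights in \eqref{e:estimator} depend on the sample. Under the designs that are optimal for unbiased estimation, shrinkage with fixed weights gains at most $\Lambda_\pi$.

\begin{proposition}\label{p:weights}
Let $p$ have inclusion probabilities $\pi_i$ and pairwise independent inclusion indicators. If $\delta=w_0+\sum_{i\in S}w_i(y_i-m_i)$ for constants $w_0,\dots,w_N$, then
\[
 \sup_{y\in\Theta}R(\delta,p;y)\ge D_\pi-\Lambda_\pi.
\]
\end{proposition}

The second concerns unbiased estimation with a fixed sample size. Such a design cannot be pairwise independent, so by Theorem~2 of \citet{AL2026} it cannot attain $D_\pi$. It can, however, always be chosen to come close.

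\begin{proposition}\label{p:fixed}
If $\sum_i\pi_i$ is an integer, there is a fixed-size design $p$ with inclusion probabilities exactly $\pi_i$ such that
\[
 \sup_{y\in\Theta}R(\widehat T,p;y)\le D_\pi+\tfrac23\Lambda_\pi.
\]
In particular, for integer $n$, the minimax risk of unbiased strategies of fixed size $n$ lies between $V_n$ and $V_n+\tfrac23c^{-2}$.
\end{proposition}

\section{Discussion}

The number $c^{-2}$ is the Lagrange multiplier of the sample size constraint in the minimization of $D_\pi$, and so measures the marginal value of one observation. In these units, Theorem~\ref{thm:design} says that unbiasedness costs $2\sqrt{\kappa_n}$ observations, up to a bounded error. Choosing the sample in advance costs at most seven observations, and fixing its size costs a bounded number. If all $\pi_i^*\le1/2$, then $c=n/\sum_ir_i$ and $n/8\le\kappa_n\le n$. After division by $(\sum_ir_i)^2$, the leading term, the correction and the error bound then have orders $n^{-1}$, $n^{-3/2}$ and $n^{-2}$.

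The correction has a simple interpretation. Under Poisson sampling, the usual unbiased estimator of the variance of $\widehat T$ is $\sum_{i\in S}q_i(y_i-m_i)^2/\pi_i^2$. At a vertex of $\Theta$ it equals $\sum_{i\in S}h_i$, which has mean $D_\pi$ and variance $K_\pi$. Up to $O(\Lambda_\pi)$, the minimax risk is thus the mean of this variance estimator minus two standard deviations. Moreover, $\widetilde T_t$ is affine in the observed outcomes, so nonlinear estimators offer no second-order improvement. This differs from the experimental setting of \citet{SDT2026}, where they do.

Our results do not identify an exactly minimax estimator, and we have not optimized the constants in the remainders. The second-order term is resolved when $K_\pi/\Lambda_\pi^2$ is large, which in Theorem~\ref{thm:design} means that $\kappa_n$ is large.

\section{Proofs}\label{s:proofs}

Multiplying all outcomes and bounds by a positive number multiplies the risks, $D_\pi$, $\sqrt{K_\pi}$ and $\Lambda_\pi$ by its square. We may therefore assume $\Lambda_\pi=1$ whenever convenient. To avoid confusion with the vector $\pi$, we write $\varpi=3.14159\ldots$ for the circle constant.

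All the lower bounds in our theorems come from the following proposition.

\begin{proposition}\label{p:master}
Let $\Delta\ge0$, and let $(p,\delta)$ be a sequential strategy such that
\begin{equation}\label{e:cost}
 \sum_{i=1}^N\ell_i^2\big(\bbP_y(i\in S)-\pi_i\big)\le\Delta\qquad\text{for all }y\in\Theta.
\end{equation}
Then $\sup_yR(\delta,p;y)\ge D_\pi-2\sqrt{K_\pi}-\Lambda_\pi-\Delta$. If the strategy is unbiased, then $\sup_yR(\delta,p;y)\ge D_\pi-\Delta$.
\end{proposition}

As in \citet{AL2026}, we put a prior on the vertices of $\Theta$ and use the orthogonality of the observed signs. For adaptive queries, this orthogonality is familiar from the study of decision trees \citep{OS2007}. Unbiasedness is replaced by the integration by parts that underlies the van Trees inequality \citep{GL1995}. The main additional idea is the choice of prior. We mix product measures along a curve, given by \eqref{e:ode}, on which the contribution of observing unit $i$ to the bound is the constant $\ell_i^2$. The strategy then enters the bound only through \eqref{e:cost}.

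\begin{proof}
Assume that $\Lambda_\pi=1$ and that the maximum risk is finite. For $\theta\in(-\varpi,\varpi)$, let $\phi_i(\theta)$ solve
\begin{equation}\label{e:ode}
 \phi_i'=\ell_i-r_i\cos\phi_i,\qquad\phi_i(0)=0,
\end{equation}
and write $g_i=\phi_i'$ and $\sigma_i=\cos\phi_i$. If $\pi_i=1$, then $\phi_i\equiv0$. Otherwise $\phi_i$ is bounded and strictly increasing. In both cases $\sigma_i$ has only finitely many zeros.

We first show that
\begin{equation}\label{e:speed}
 g_i(\theta)^2\le q_i^2\ell_i^2+4v_ih_i^2\tan^2(\theta/2).
\end{equation}
Both sides vanish if $\pi_i=1$, so suppose that $\pi_i<1$, and hence $\ell_i\le1$. Then $\phi_i(\theta)=\psi(\ell_i\theta)$, where $\psi'=1-\pi_i\cos\psi$ and $\psi(0)=0$. The function $w=1/\psi'$ satisfies $w'=-\pi_iw\sin\psi$. Using $\pi_i\cos\psi=1-1/w$, we get
\[
 w''=\pi_i^2w\sin^2\psi-\pi_i\cos\psi=1-\omega^2w,\qquad\omega=(1-\pi_i^2)^{1/2}.
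\]
Since $w(0)=1/q_i$ and $w'(0)=0$, it follows that $w(s)=(1+\pi_i\cos\omega s)/\omega^2$. For $|s|<\varpi$, the map $x\mapsto(1-\cos xs)/x^2$ is nonincreasing on $(0,1]$. As $v_i\le\omega^2\le1$ and $v_i\le1/4$,
\[
 q_iw(s)=1-v_i\,\frac{1-\cos\omega s}{\omega^2}\ge\cos(\sqrt{v_i}\,s)>0.
\]
Because $g_i(\theta)=\ell_i/w(\ell_i\theta)$, this gives
\[
 g_i(\theta)^2\le q_i^2\ell_i^2\big(1+\tan^2(\sqrt{v_i}\,\ell_i\theta)\big).
\]
Now $2\sqrt{v_i}\,\ell_i\le1$, so convexity of the tangent on $[0,\varpi/2)$ yields $|\tan(\sqrt{v_i}\,\ell_i\theta)|\le2\sqrt{v_i}\,\ell_i|\tan(\theta/2)|$. This proves \eqref{e:speed}.

Under $\bbP_\theta$, let $\varepsilon_1,\dots,\varepsilon_N\in\{-1,1\}$ be independent of one another and of the seed, with means $\sin\phi_i(\theta)$. Run the strategy on the vertex $y_i=m_i+r_i\varepsilon_i$. Outside the finite set of $\theta$ at which some $\sigma_i$ vanishes, define
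\[
 e_i=\frac{\varepsilon_i-\sin\phi_i}{\sigma_i},\qquad p_i=\bbP_\theta(i\in S),\qquad \tau(\theta)=M+\sum_ir_i\sin\phi_i.
\]
The $e_i$ are independent with mean zero and variance one, and direct calculation gives
\begin{equation}\label{e:score}
 T=\tau(\theta)+\sum_ir_i\sigma_ie_i,\qquad
 \partial_\theta\log\bbP_\theta(\varepsilon)=\sum_ig_ie_i.
\end{equation}

Fix the seed and all signs other than $\varepsilon_i$. The strategy runs identically for the two values of $\varepsilon_i$ until it selects unit $i$ or stops. Thus neither $I_i$ nor $(1-I_i)\delta$ depends on $\varepsilon_i$. The same is true, for $j\neq i$, of the event that $j$ and $i$ are both selected, in that order. Integrating first over $\varepsilon_i$, we obtain
\begin{equation}\label{e:orth}
 \E_\theta[(1-I_i)\delta e_i]=0,\qquad \E_\theta[I_ie_i]=0,\qquad \E_\theta[I_ie_i^2]=p_i,\qquad \E_\theta[I_ie_ie_j]=0\quad(j\ne i).
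\end{equation}
Also $\E_\theta[I_iI_je_ie_j]=0$ for $j\ne i$: split according to the order of selection and integrate over the sign of the later unit. Define
\begin{equation}\label{e:G}
 G=\sum_i(\ell_iI_i-r_i\sigma_i)e_i=\sum_ig_ie_i-\sum_i\ell_i(1-I_i)e_i,
\end{equation}
where the two expressions agree by \eqref{e:ode}. The preceding relations give $\E_\theta[G]=0$ and
\begin{equation}\label{e:Gmoments}
 \E_\theta[TG]=\sum_ir_i\sigma_i(\ell_ip_i-r_i\sigma_i),\qquad
 \E_\theta[G^2]=\sum_i\big(\ell_i^2p_i-2\ell_ir_i\sigma_ip_i+r_i^2\sigma_i^2\big).
\end{equation}

Now let $\theta$ have density $\rho(\theta)\propto\cos^{\nu+1}(\theta/2)$ on $(-\varpi,\varpi)$, where $\nu=\sqrt{16K_\pi+1}$, and write $\E$ for the joint expectation. The reduction formula for powers of the cosine gives
\[
 \E\big[\tan^2(\theta/2)\big]=\frac1\nu,\qquad
 J:=\E\big[(\rho'/\rho)^2\big]=\frac{(\nu+1)^2}{4\nu}.
\]
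Put $\Psi=\rho'(\theta)/\rho(\theta)+G$. Both $\Psi$ and $\delta$ are square integrable, and $\E[\Psi^2]=J+\E[G^2]$.

The conditional mean $\bar\delta(\varepsilon)=\E_\theta[\delta\mid\varepsilon]$ does not depend on $\theta$, and $\rho$ vanishes at $\pm\varpi$. By \eqref{e:score},
\[
 \E\Big[\delta\Big(\frac{\rho'}{\rho}+\sum_ig_ie_i\Big)\Big]
 =\sum_\varepsilon\bar\delta(\varepsilon)\int_{-\varpi}^{\varpi}\partial_\theta\big(\rho(\theta)\bbP_\theta(\varepsilon)\big)\,d\theta=0.
\]
Together with \eqref{e:orth} and \eqref{e:G}, this shows that $\E[\delta\Psi]=0$. Integration by parts also gives $\E[T\rho'/\rho]=-\E[\tau']=-\E\sum_ir_i\sigma_ig_i$. Hence, by \eqref{e:ode} and \eqref{e:Gmoments},
\[
 \E[(\delta-T)\Psi]=\E\sum_ir_i\sigma_i\ell_i(1-p_i).
\]
It follows that
\begin{align}
 \E[(\delta-T)^2]&\ge2\E[(\delta-T)\Psi]-\E[\Psi^2]\notag\\
 &=\E\sum_i\big(2\ell_ir_i\sigma_i-r_i^2\sigma_i^2-\ell_i^2p_i\big)-J
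 =\E\sum_i\big(\ell_i^2(1-p_i)-g_i^2\big)-J.\label{e:key}
\end{align}
Averaging \eqref{e:cost} under $\bbP_\theta$ shows that $\sum_i\ell_i^2(1-p_i)\ge\sum_iq_i\ell_i^2-\Delta$. We insert this and \eqref{e:speed} into \eqref{e:key}. Since $q_i-q_i^2=v_i$, the result is
\[
 \E[(\delta-T)^2]\ge D_\pi-\Delta-\frac{4K_\pi}\nu-\frac{(\nu+1)^2}{4\nu}
 =D_\pi-\Delta-\frac{\nu+1}2.
\]
The left side is an average of risks, and $\nu\le4\sqrt{K_\pi}+1$. This proves the first assertion.

If the strategy is unbiased, we work at the single point $\theta=0$, where $e_i=\varepsilon_i$, $\sigma_i=1$ and $g_i=q_i\ell_i$. Unbiasedness gives $\E_0[\delta\varepsilon_i]=\E_0[T\varepsilon_i]=r_i$. By \eqref{e:orth} and \eqref{e:G}, $\E_0[\delta G]=\sum_ig_ir_i$, and so $\E_0[(\delta-T)G]=\sum_ir_i\ell_i(1-p_i)$. The calculation \eqref{e:key}, with $G$ in place of $\Psi$, now gives
\[
 \E_0[(\delta-T)^2]\ge\sum_i\big(\ell_i^2(1-p_i)-q_i^2\ell_i^2\big)\ge D_\pi-\Delta.\qedhere
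\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The hypothesis implies \eqref{e:cost} with $\Delta=0$, so Proposition~\ref{p:master} applies.
\end{proof}

For the second theorem we need moment estimates for rejective sampling. Estimates of this kind are due to \citet{Hajek1964} and, at higher orders, to \citet{BLR2012}. We include a proof because we need error terms that retain the factors $v_i$. From here on, $C$ and the constants implicit in $O(\cdot)$ are absolute, and may change between occurrences.

\begin{proposition}\label{p:moments}
There is an absolute constant $d_0\geq 2$ such that the following holds under rejective sampling whenever $d:=\sum_iv_i\ge d_0$. For every set $A$ of at most four indices, and all $i\ne j$,
\[
 \Big|\E_p\prod_{k\in A}\xi_k\Big|\le Cd^{-\lceil|A|/2\rceil}\prod_{k\in A}v_k,
 \qquad
 \E_p[\xi_i\xi_j]=-\frac{v_iv_j}d\big(1+O(d^{-1})\big).
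\]
\end{proposition}

\begin{proof}
Let $\E$ denote expectation under Poisson sampling. The sum $Z=\sum_j\xi_j$ is integer valued, and $p$ is obtained by conditioning on $Z=0$. If $U_j$ is uniform on $[-\pi_j,q_j]$, then $\E[\xi_je^{\ii x\xi_j}]=\ii xv_j\E[e^{\ii xU_j}]$. Fourier inversion therefore gives
\[
 \E_p\prod_{k\in A}\xi_k=\frac{J_A}{J_\emptyset}\prod_{k\in A}v_k,\qquad
 J_A=\int_{-\varpi}^{\varpi}(\ii x)^{|A|}F_A(x)\,dx,
\]
where $F_A(x)=\prod_{j\in A}\E[e^{\ii xU_j}]\prod_{j\notin A}\E[e^{\ii x\xi_j}]$. Since $|\E e^{\ii x\xi_j}|^2=1-4v_j\sin^2(x/2)$ and $\sum_{j\notin A}v_j\ge d-1$,
\[
 |F_A(x)|\le\exp\big(-2(d-1)\sin^2(x/2)\big).
\]
The range $|x|>d^{-1/3}$ thus contributes $O(d^{-10})$ to $J_A$.

For $|x|\le1$, Taylor's theorem gives
\begin{align*}
 \log\E e^{\ii x\xi_j}&=-\tfrac12v_jx^2-\tfrac{\ii}6v_j(q_j-\pi_j)x^3+O(v_jx^4),\\
 \log\E e^{\ii xU_j}&=\tfrac{\ii}2(q_j-\pi_j)x+O(x^2).
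\end{align*}
Hence $F_A(x)=\exp(-dx^2/2+\alpha_1+\ii\alpha_2)$ with real $\alpha_1=O(x^2+dx^4)$ and $\alpha_2=O(|x|+d|x|^3)$. Both are bounded for $|x|\le d^{-1/3}$. On this range, with $s=x\sqrt d$,
\[
 \operatorname{Re}F_A(x)=e^{-s^2/2}\Big(1+O\Big(\frac{s^2+s^6}d\Big)\Big),\qquad
 \operatorname{Im}F_A(x)=e^{-s^2/2}\,O\Big(\frac{|s|+|s|^3}{\sqrt d}\Big).
\]
Each $J_A$ is real, so it involves only $\operatorname{Re}F_A$ when $|A|$ is even and only $\operatorname{Im}F_A$ when $|A|$ is odd. Integrating, we find
\[
 J_A=\begin{cases}
 \sqrt{2\varpi}\,d^{-1/2}(1+O(d^{-1})),&|A|=0,\\
 O(d^{-3/2}),&|A|=1,\\
 -\sqrt{2\varpi}\,d^{-3/2}(1+O(d^{-1})),&|A|=2,\\
 O(d^{-5/2}),&|A|=3,4.
 \end{cases}
\]
Taking ratios completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Under either design, units with $\pi_i=1$ are always sampled, and they enter \eqref{e:estimator} with weight one. They contribute neither to the estimation error nor to the sum in \eqref{e:cost}, and we omit them from the sums below. Assume $\Lambda_\pi=1$, so that $h_i\le\ell_i^2\le1$. Abbreviate $D=D_\pi$, $K=K_\pi$ and $k_i=v_ih_i^2$.

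We start with identities that hold for both designs. Let $t=1/(K+C_0)$, where $C_0\ge1$ will be chosen later. Then $tK\le1$ and $tk_i\le1/4$. For $y\in\Theta$, put
\[
 z_i=\frac{y_i-m_i}{\E_p[W_i]+\sqrt t\,v_ih_i},\qquad B=\sum_iv_ih_iz_i,\qquad\beta=tB.
\]
We have $\widetilde T_t-M=\sum_iW_iz_i$ and $T(y)-M=\sum_i\E_p[W_i]z_i+\sqrt t\,B$, so the bias of $\widetilde T_t$ is $-\sqrt t\,B$. Substituting $I_i=\pi_i+\xi_i$ in the definition of $W_i$ gives $\sum_iW_iz_i=\sum_i\pi_iz_i+L-Q$, where
\[
 L=\sum_iu_i\xi_i,\qquad u_i=(1+tk_i)z_i-\beta h_i,\qquad
 Q=t\sum_{i<j}h_ih_j(q_iz_i+q_jz_j)\xi_i\xi_j.
\]
Consequently,
\begin{equation}\label{e:risk}
 R(\widetilde T_t,p;y)=tB^2+\Var_p(L-Q).
\end{equation}
Set $\gamma=t\sum_iv_ih_ik_iz_i$. Expanding $u_i^2$ and using $t-2t+t^2K=-C_0t^2$, we obtain
\begin{equation}\label{e:cancel}
 tB^2+\sum_iv_iu_i^2=\sum_iv_i(1+tk_i)^2z_i^2-2\beta\gamma-C_0\beta^2.
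\end{equation}
This identity expresses the fact that the variance removed by calibration offsets the squared bias.

For part (i), take $C_0=1$. Under Poisson sampling the variables $\xi_i$ and $\xi_i\xi_j$, $i<j$, are centered and orthogonal, so $\Var_p(L-Q)=\sum_iv_iu_i^2+\E_p[Q^2]$. Also $|z_i|\le\ell_i/(1+\sqrt t\,q_ih_i)\le1$. Since $(1+x)^{-2}\le1-2x+3x^2$ for $x\ge0$, and $v_i\ell_i^2q_ih_i=k_i$,
\[
 \sum_iv_iz_i^2\le D-2\sqrt t\,K+3tK.
\]
Using $v_i\le1/4$, we bound the remaining terms by
\begin{gather*}
 \sum_iv_i\big((1+tk_i)^2-1\big)z_i^2\le\tfrac9{16}tK,\qquad
 -2\beta\gamma-\beta^2\le\gamma^2\le\tfrac1{16}tK,\\
 \E_p[Q^2]\le4t^2\sum_{i<j}k_ik_j\le2tK.
\end{gather*}
By \eqref{e:risk} and \eqref{e:cancel}, the risk is at most $D-2\sqrt t\,K+\frac{45}8tK$. Finally, $tK=1-t$ and
\[
 2\sqrt K-2\sqrt t\,K=2\sqrt{tK}\big(\sqrt{K+1}-\sqrt K\big)\le\sqrt t\le t+\tfrac14.
\]
The risk is therefore at most $D-2\sqrt K+\frac{47}8$, which proves (i).

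For part (ii), first suppose that $d=\sum_iv_i\ge d_0$. By Proposition~\ref{p:moments}, $\sum_i\ell_i^2|\E_p\xi_i|\le C$. Thus Proposition~\ref{p:master} applies with $\Delta=C$ and gives the required lower bound.

For the upper bound, write $\E_p[W_i]=\pi_i(1+\eta_i)$. Then
\[
 \pi_i\eta_i=\E_p[\xi_i]-tq_ih_i\sum_{j\ne i}h_j\big(\pi_i\E_p[\xi_j]+\E_p[\xi_i\xi_j]\big),
\]
and Proposition~\ref{p:moments} gives $|\eta_i|\le C(d^{-1}+tq_ih_i)$, with $C$ independent of $C_0$. We enlarge $d_0$ and fix the absolute constant $C_0$ so that $|\eta_i|\le1/2$. The denominators in \eqref{e:estimator} are then positive, and
\[
 |z_i|\le\frac{\ell_i}{1+\sqrt t\,q_ih_i+\eta_i}\le2,\qquad
 \sum_iv_i\ell_i^2|\eta_i|\le C(1+tK)\le C.
\]
We have $(1+x)^{-2}\le1-2x+Cx^2$ for $x\ge-1/2$, and $\sqrt t\,K\ge\sqrt K-\sqrt{C_0}$. Hence $\sum_iv_iz_i^2\le D-2\sqrt K+C$. As in part (i), $\gamma$ and $\sum_iv_i((1+tk_i)^2-1)z_i^2$ are bounded. So \eqref{e:cancel} yields
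\begin{equation}\label{e:slack}
 tB^2+\sum_iv_iu_i^2\le D-2\sqrt K+C-\tfrac12\beta^2.
\end{equation}
Since $D\le d$, this inequality, the Cauchy--Schwarz inequality and the definition of $u_i$ give
\begin{equation}\label{e:u}
 \sum_iv_iu_i^2\le Cd,\qquad\sum_iv_i|u_i|\le Cd,\qquad\max_i|u_i|\le4+|\beta|.
\end{equation}

It remains to bound $\E_p[(L-Q)^2]$. From $\xi_i^2=v_i+(q_i-\pi_i)\xi_i$ and Proposition~\ref{p:moments}, we have for distinct $i,j,k$ that
\begin{align*}
 \E_p[\xi_i^2]&=v_i(1+O(d^{-1})),&\E_p[\xi_i^2\xi_j]&=O(v_iv_j/d),\\
 \E_p[\xi_i^2\xi_j^2]&=O(v_iv_j),&\E_p[\xi_i^2\xi_j\xi_k]&=O(v_iv_jv_k/d).
\end{align*}
By \eqref{e:u},
\begin{align*}
 \E_p[L^2]&\le\Big(1+\frac Cd\Big)\sum_iv_iu_i^2-\frac1d\Big(\sum_iv_iu_i\Big)^2+\frac1d\sum_iv_i^2u_i^2+\frac C{d^2}\Big(\sum_iv_i|u_i|\Big)^2\\
 &\le\sum_iv_iu_i^2+C.
\end{align*}
Let $H=\sum_iv_ih_i$, so that $H^2\le dK$. The coefficient of $\xi_i\xi_j$ in $Q$ has absolute value at most $4th_ih_j$. In $Q^2$, we group the terms according to whether the two pairs share two, one or no indices. This gives
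\[
 \E_p[Q^2]\le Ct^2\Big(K^2+\frac{KH^2}d+\frac{H^4}{d^2}\Big)\le C.
\]
In $LQ$, the index from $L$ lies either outside or inside the pair from $Q$, and so
\[
 |\E_p[LQ]|\le Ct\Big(\frac{H^2}{d^2}\sum_iv_i|u_i|+\frac{H^2}d\max_i|u_i|\Big)\le C(1+|\beta|).
\]
Combining these three estimates with \eqref{e:risk} and \eqref{e:slack}, we conclude that
\[
 R(\widetilde T_t,p;y)\le D-2\sqrt K+C+C|\beta|-\tfrac12\beta^2\le D-2\sqrt K+C.
\]

Finally, suppose that $d<d_0$. Then $D$ and $K$ are at most $d_0$, so it is enough to exhibit an estimator with bounded risk. Let $Z=\sum_i\xi_i$ under Poisson sampling. If a sum of independent Bernoulli variables has an integer mean, that mean is a mode \citep{Darroch1964}. Thus zero is a mode of $Z$. By Chebyshev's inequality, $\bbP(|Z|\le\sqrt{2d_0})\ge1/2$, and hence $\bbP(Z=0)\ge1/(2+4\sqrt{2d_0})$. The risk of $\widehat T$ under rejective sampling is at most its Poisson risk divided by $\bbP(Z=0)$, and therefore at most $d_0(2+4\sqrt{2d_0})$.
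\end{proof}

The design theorem now follows by applying these results at $\pi^*$.

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Since $n<N$, some $\pi_i^*$ is less than one, and $r_i/\pi_i^*=1/c$ for every such unit. Therefore
\[
 D_{\pi^*}=V_n,\qquad K_{\pi^*}=c^{-4}\kappa_n,\qquad\Lambda_{\pi^*}=c^{-2}.
\]
The upper bounds on $R_n$ and $R_n^{\mathrm{fix}}$ follow from parts (i) and (ii) of Theorem~\ref{thm:sharp}. The inequalities $R_n^{\mathrm{seq}}\le R_n\le R_n^{\mathrm{fix}}$ hold because the classes of strategies are nested.

For the lower bounds, restrict $y$ to the box $\Theta'\subseteq\Theta$ with midpoints $m_i$ and radii $r_i'=\min(r_i,1/c)=\pi_i^*/c$. Only units with $\pi_i^*=1$ are affected, so the three quantities displayed above are unchanged. On $\Theta'$ we have $\ell_i=1/c$ for every $i$, and the left side of \eqref{e:cost} is $c^{-2}(\E_y|S|-n)\le0$. Proposition~\ref{p:master}, applied to $\Theta'$ with $\Delta=0$, gives the lower bound on $R_n^{\mathrm{seq}}$. It also gives the lower bound $V_n$ for unbiased strategies, which is attained on $\Theta$ by $\widehat T$ under Poisson sampling with parameter $\pi^*$.
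\end{proof}

We finish with the supplementary propositions.

\begin{proof}[Proof of Proposition~\ref{p:weights}]
Write $w_ir_i=\ell_i+x_i$ and $X=\sum_i\pi_i|x_i|$. At the vertex $y_i=m_i+r_i\varepsilon_i$, the bias is $w_0-M+\sum_i\pi_ix_i\varepsilon_i$. For a suitable choice of signs its absolute value is at least $X$. By pairwise independence, the variance at every vertex is
\[
 \sum_iv_i(\ell_i+x_i)^2\ge D_\pi-2\sum_iv_i\ell_i|x_i|\ge D_\pi-2\sqrt{\Lambda_\pi}\,X.
\]
The maximum risk is thus at least $D_\pi-2\sqrt{\Lambda_\pi}\,X+X^2\ge D_\pi-\Lambda_\pi$.
\end{proof}

The last proof rounds the inclusion probabilities one binary digit at a time. This device appears in \citet{BS1984}, and \citet{Doerr2006} used it for randomized rounding under cardinality constraints. We take a simple random sample at each digit.

\begin{proof}[Proof of Proposition~\ref{p:fixed}]
Include the units with $\pi_i=1$ and set them aside. It suffices to construct a fixed-size design on the remaining units, with inclusion probabilities $\pi_i$, such that
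\begin{equation}\label{e:round}
 \Var_p\Big(\sum_ix_iI_i\Big)\le\sum_iv_ix_i^2+\tfrac23\max_ix_i^2\qquad\text{for every real vector }x.
\end{equation}
The stated bound follows on taking $x_i=(y_i-m_i)/\pi_i$.

Suppose first that every $\pi_i$ is a multiple of $2^{-k_0}$ in $[0,1]$, and set $X^{(k_0)}=\pi$. For $k=k_0,\dots,1$, let $A_k$ be the set of $i$ for which $2^kX_i^{(k)}$ is odd. The coordinates of $X^{(k)}$ have an integer sum, so $|A_k|$ is even. Form $X^{(k-1)}$ by adding $2^{-k}$ on a uniformly chosen half of $A_k$ and subtracting $2^{-k}$ on the other half. This step preserves the sum, and the new coordinates are multiples of $2^{-(k-1)}$ in $[0,1]$. The process is a martingale, so $I=X^{(0)}$ defines a fixed-size design with inclusion probabilities $\pi_i$.

Let $Y^{(k)}=X^{(k-1)}-X^{(k)}$. If $A_k$ is nonempty, then given $X^{(k)}$, distinct coordinates of $Y^{(k)}$ in $A_k$ have covariance $-4^{-k}/(|A_k|-1)$. Hence
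\[
 \E\Big[\sum_{i\ne j}x_ix_jY_i^{(k)}Y_j^{(k)}\,\Big|\,X^{(k)}\Big]
 =\frac{4^{-k}}{|A_k|-1}\Big(\sum_{i\in A_k}x_i^2-\Big(\sum_{i\in A_k}x_i\Big)^2\Big)
 \le2\cdot4^{-k}\max_ix_i^2.
\]
If $A_k$ is empty, the left side is zero. Martingale increments are orthogonal, so summing over $k$ gives $\sum_{i\ne j}x_ix_j\operatorname{Cov}_p(I_i,I_j)\le\frac23\max_ix_i^2$. This is \eqref{e:round}.

A general $\pi$ is a limit of dyadic vectors in the unit cube with the same integer sum. The corresponding designs are laws on a fixed finite set, so a subsequence converges. The limit has inclusion probabilities $\pi_i$, has fixed size, and satisfies \eqref{e:round}. The final assertion of the proposition follows by taking $\pi=\pi^*$ and using Theorem~\ref{thm:design}.
\end{proof}

\end{document}
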